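# The Cost of Replacing Graph-Based Discriminators by Discriminators of Lower Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

A discriminator that examines $k$ samples at once can do the work of a large class of discriminators that examine fewer. Livni and Mansour (2019) asked how large that class must be on a domain of $n$ points, if it is to retain an $\varepsilon$ fraction of the distinguishing power. For one graph against unary discriminators, they placed the required VC dimension between $\tilde\Omega(\varepsilon^2\log n)$ and $O(n)$. For arity $k$ against arity $k-1$, their lower bound was $\Omega(\varepsilon^2\sqrt{\log n}/k^2)$. We close both gaps. Against arity $\ell<k$, the required dimension is

$$\Theta\!\left(\frac{(k-\ell)\log n}{\log(1/\gamma)}\right),\qquad \gamma=\frac{k\varepsilon}{\ell},$$

with universal constants, whenever $\gamma\le 1/6$ and $n\ge(160k/\gamma)^4$. When $\ell$ divides $k$, the leading constant is asymptotically one. We also locate the exact threshold in $\varepsilon$. For fixed $k$, $\ell$ and $\varepsilon<\ell/k$ the dimension is $\Theta(\log n)$, and for $\varepsilon>\ell/k$ no class suffices.

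## 1 Introduction

Two-sample testing and adversarial training of generative models (Goodfellow et al., 2014) both compare distributions through a class of discriminators. The largest gap in expectation that the class can produce is an integral probability metric, or IPM (Müller, 1997). A richer class detects more differences, but its IPM takes more data to estimate.

One way around this trade-off is to give each discriminator several samples. Livni and Mansour (2019) proved that this can help. On an infinite domain, a single pairwise discriminator can separate distributions that any given class of finite VC dimension fails to separate. On a finite domain the advantage must be finite, and they left its size as an open problem (their Section 4, "Improving Expressiveness Bounds").

A toy example shows where the advantage comes from. Take two copies of $\{0,1\}^b$, called keys and probes, and join key $a$ to probe $y$ when $\langle a,y\rangle$ is odd. For $a\ne0$, let $p_a$ and $q_a$ both put half of their mass on the key $a$. The other half is uniform on the neighbors of $a$ under $p_a$, and uniform on the remaining probes under $q_a$. Two samples form an edge with probability $1/2$ under $p_a$ and with probability $0$ under $q_a$. So one graph separates all of these pairs, because one sample tells it which test to apply to the other.

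A unary class has to contain a test for each key in advance. The parities will do, and they have VC dimension $b$. If we accept a gap that is $s$ times smaller, we can cut each parity into $s$ random pieces, and the dimension falls to about $b/\log_2 s$.

We show that these two steps, fixing vertices and splitting at random, are optimal for all arities. Our contributions are as follows.

1. In Section 4, we replace an arbitrary $k$-ary discriminator by an $\ell$-ary class of small dimension.
2. In Section 5.1, we construct an explicit discriminator for which no substantially smaller dimension is possible.
3. In Section 5.2, we combine the two bounds and resolve the problem of Livni and Mansour (Table 1).
4. In Section 6, we show that $\ell/k$ is the largest fraction of distinguishing power that arity $\ell$ can guarantee, and that logarithmic dimension comes arbitrarily close to it.

| Arities | Earlier lower bound | Earlier upper bound | This paper |
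|---|---|---|---|
| $2$ against $1$ | $\tilde\Omega(\varepsilon^2\log n)$ | $n$ | $\Theta\big(1+\frac{\log n}{\log(1/\varepsilon)}\big)$ |
| $k$ against $k-1$ | $\Omega(\varepsilon^2\sqrt{\log n}/k^2)$ | $n$ | $\Theta\big(\frac{\log n}{\log(1/\varepsilon)}\big)$ |
| $k$ against $\ell$ | not stated | $n$ | $\Theta\big(\frac{(k-\ell)\log n}{\log(\ell/(k\varepsilon))}\big)$ |

*Table 1. Dimension needed to retain an $\varepsilon$ fraction of the IPM of one discriminator on $n$ points. The first row holds for all $\varepsilon\le1/2$. The other rows hold in the range of Theorem 5.2(i).*

The proofs are given in Appendices A–F.

## 2 Related work

Arora et al. (2017) showed that discriminators of limited capacity generalize but can miss a lack of diversity. Bai et al. (2019) designed small discriminator classes that suffice for particular generators. Discriminators with several inputs appear in kernel two-sample tests (Gretton et al., 2012) and in PacGAN (Lin et al., 2018).

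Livni and Mansour (2019) is the closest work. They introduced the model that we study and the graph VC dimension, and proved the earlier bounds in Table 1. The device of placing mass on vertices that select a unary test comes from their separations. Coregliano and Malliaris (2024) relate the graph VC dimension to high-arity PAC learning. Feldman and Ghazi (2017) separated $k$-wise from $(k+1)$-wise statistical queries with a construction over finite fields. They count adaptive queries, whereas we measure the dimension of a fixed class. Alon et al. (2021) studied the related question of what a base class of bounded VC dimension can express in boosting.

We use several standard techniques. The upper bounds start from the hybrid argument (Goldwasser and Micali, 1984). The lower bound combines the secret sharing of Shamir (1979), the packing bound of Haussler (1995), and the near-orthogonality argument familiar from statistical query lower bounds (Blum et al., 1994). One half of the proof of Proposition 6.2 is a weak regularity argument (Frieze and Kannan, 1999; Trevisan et al., 2009). Marcussen et al. (2025) used regularity of this kind to characterize the distinguishability of product distributions up to additive error. Our problem requires a multiplicative guarantee, which takes a second argument.

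## 3 Background

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $1\le\ell<k$. We write $\log$ for the logarithm to base 2. The letters $p,q$ denote distributions on $V$, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$.

**Multilinear notation.** For $u:V^j\to\mathbb R$ and signed measures $\mu_1,\dots,\mu_j$ on $V$, let

$$u[\mu_1,\dots,\mu_j]=\sum_{x\in V^j}u(x)\,\mu_1(x_1)\cdots\mu_j(x_j).$$

Inside the brackets, a vertex stands for its point mass, and $p^i$ stands for $i$ arguments equal to $p$. A family $\mathcal U$ of functions on $V^j$ defines

$$\mathrm{IPM}_{\mathcal U}(p,q)=\sup_{u\in\mathcal U}\big|u[p^j]-u[q^j]\big|.$$

We write $\mathrm{IPM}_g$ when the family is $\{g\}$.

**Discriminators and their dimension.** A *$j$-ary discriminator* is a function $V^j\to\{0,1\}$ that is invariant under permutations of its arguments. The *graph VC dimension* of a class $\mathcal H$ of $\ell$-ary discriminators is

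$$\mathrm{gVC}(\mathcal H)=\max_{v\in V^{\ell-1}}\mathrm{VC}\big(\{h(v,\cdot):h\in\mathcal H\}\big).$$

For $\ell=1$ this is the VC dimension. It never exceeds $n$ or $\log|\mathcal H|$. Livni and Mansour (2019) showed that it controls the number of samples needed to estimate $\mathrm{IPM}_{\mathcal H}$.

**Definition 3.1.** A family $\mathcal U$ *$\varepsilon$-dominates* $g$ if $\mathrm{IPM}_{\mathcal U}(p,q)\ge\varepsilon\,\mathrm{IPM}_g(p,q)$ for all $p,q$. Let $d_{k,\ell}(n,\varepsilon)$ be the least positive integer $d$ such that every $k$-ary discriminator on $V$ is $\varepsilon$-dominated by some class of $\ell$-ary discriminators with graph VC dimension at most $d$. If there is no such integer, set $d_{k,\ell}(n,\varepsilon)=\infty$.

The open problem concerns $d_{2,1}$ and $d_{k,k-1}$. Throughout, $\varepsilon>0$ and

$$\gamma=k\varepsilon/\ell .$$

**Two cited results.** The lower bound relies on the following facts.

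- *Packing* (Haussler, 1995). Let $\mathcal F$ be a class of Boolean functions of VC dimension at most $d$ on a finite probability space, and let $0<\beta\le1$. There is a set of at most $e(d+1)(2e/\beta)^d$ members of $\mathcal F$ such that every member of $\mathcal F$ is within $L^1$ distance $\beta$ of one of them.
- *Weil's bound* (Lidl and Niederreiter, 1997, Theorem 5.38). Let $\mathbb F$ be a field whose order $Q$ is a power of two, with trace $\mathrm{Tr}:\mathbb F\to\mathbb F_2$. If $W\in\mathbb F[y]$ has odd degree $r$, then $\big|\sum_{y\in\mathbb F}(-1)^{\mathrm{Tr}\,W(y)}\big|\le(r-1)\sqrt Q$.

## 4 How to lower the arity?

**Fixing vertices removes arguments.** Given a $k$-ary discriminator $g$, consider the hybrids

$$a_i=g[p^i,q^{k-i}],\qquad 0\le i\le k. \tag{1}$$

We want to detect $|a_k-a_0|$. A difference $a_{i+j}-a_i$ can be detected with $j$ samples, after fixing the other $k-j$ arguments of $g$. Each fixed argument multiplies the number of functions by $n$, so short steps are expensive.

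For $\ell=k-1$, the obvious route $0\to k-1\to k$ ends with a step of length one and uses $n^{k-1}$ functions. The route $0\to k-1\to1\to k$ goes backwards once and uses only $O(n^2)$. This is why the second row of Table 1 does not depend on $k$.

**Proposition 4.1.** *Every $k$-ary discriminator is $\frac{\ell}{3k}$-dominated by a family of at most $2n^{2(k-\ell)}$ symmetric functions $V^\ell\to[0,1]$. If $\ell$ divides $k$, it is $\frac{\ell}{k}$-dominated by a class of at most $n^{k-\ell}$ discriminators of arity $\ell$.*

In particular,

$$d_{k,\ell}(n,\ell/k)\le(k-\ell)\log n\qquad\text{when }\ell\text{ divides }k. \tag{2}$$

**Random splitting reduces the dimension.** The next step makes the functions Boolean and trades distinguishing power for dimension. We color the vertices at random, independently for each function, and split the function according to the sum of the colors of its arguments.

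**Proposition 4.2.** *Let $\mathcal U$ be a family of at most $N$ symmetric functions $V^\ell\to[0,1]$, where $N\ge n$, and let $s\ge2$ be an integer. There is a class $\mathcal H$ of $\ell$-ary discriminators with*

$$\mathrm{IPM}_{\mathcal H}\ge\frac1s\,\mathrm{IPM}_{\mathcal U},\qquad \mathrm{gVC}(\mathcal H)\le\Big\lceil\frac{\log N}{\log s}\Big\rceil+4 .$$

The bound has no dependence on $\ell$, although the graph VC dimension is a maximum over $n^{\ell-1}$ classes. The reason is that fixing $\ell-1$ arguments leaves a subset of a single color class, whichever arguments are fixed.

## 5 Tight bounds

We first describe a discriminator that is hard to replace, and then compare the resulting bound with Section 4.

### 5.1 A hard discriminator

In the toy example, one sample reveals the key. We now spread the key over many vertices, so that $k-1$ samples usually reveal it and $\ell-1$ samples leave many candidates.

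Suppose that $\gamma\le1$ and $n\ge(160k/\gamma)^4$. Let $Q$ be the largest power of two with $(k^2+2)Q\le n$. Then

$$Q\ge \frac{n}{3k^2}\ge\sqrt n\ge k^2. \tag{3}$$

Let $\mathbb F$ be the field of order $Q$, and fix $B\subseteq\mathbb F$ with $|B|=k^2$. Identify two disjoint subsets of $V$ with the *shares* $B\times\mathbb F$ and the *probes* $\mathbb F\times\{\pm1\}$. A *key* is one of the $Q^{k-1}$ polynomials $P$ over $\mathbb F$ of degree at most $k-2$, including zero. It defines the sign pattern

$$f_P(y)=(-1)^{\mathrm{Tr}(yP(y^2))},\qquad y\in\mathbb F.$$

The discriminator $g^\star$ accepts a $k$-tuple exactly when both of the following hold.

- The tuple consists, in any order, of one probe $(y,\sigma)$ and $k-1$ shares with distinct first coordinates.
- The unique key $P$ that passes through these shares satisfies $f_P(y)=\sigma$.

Let $\mu_P$ be uniform on the shares $\{(b,P(b)):b\in B\}$, and let $\nu_P^\pm$ be uniform on the probes $\{(y,\pm f_P(y)):y\in\mathbb F\}$. Set

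$$p_P=\Big(1-\frac1k\Big)\mu_P+\frac1k\nu_P^+,\qquad q_P=\Big(1-\frac1k\Big)\mu_P+\frac1k\nu_P^- .$$

**Proposition 5.1.** *Let $\gamma\le1$ and $n\ge(160k/\gamma)^4$. Then $\mathrm{IPM}_{g^\star}(p_P,q_P)\ge\frac1{2e}$ for every key $P$. If a class $\mathcal H$ of $\ell$-ary discriminators satisfies $\mathrm{IPM}_{\mathcal H}(p_P,q_P)\ge\frac{\varepsilon}{2e}$ for every key $P$, then*

$$\mathrm{gVC}(\mathcal H)\ge\frac{(k-\ell)\log\big(n/(3k^2)\big)}{\log(1400/\gamma)}-3 .$$

*In particular, the right-hand side is a lower bound on $d_{k,\ell}(n,\varepsilon)$.*

The same $g^\star$ works for all admissible $\ell$ and $\varepsilon$. The hard pairs are chosen before $\mathcal H$, and $g^\star$ separates each of them by a constant. Thus the bound also applies to classes that are only required to detect large differences.

### 5.2 The required dimension

Propositions 4.1, 4.2 and 5.1 together give our main result.

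**Theorem 5.2.** *For $\gamma<1$, let $R=\dfrac{(k-\ell)\log n}{\log(1/\gamma)}$.*

*(i) If $\gamma\le1/6$ and $n\ge(160k/\gamma)^4$, then $R/48\le d_{k,\ell}(n,\varepsilon)\le14R$.*

*(ii) Along any sequence of parameters for which $\ell$ divides $k$, $\gamma\to0$ and $\log(k/\gamma)=o(\log n)$, we have $d_{k,\ell}(n,\varepsilon)=(1+o(1))R$.*

*(iii) For all $n\ge2$ and $0<\varepsilon\le1/2$, we have $d_{2,1}(n,\varepsilon)=\Theta\big(1+\log n/\log(1/\varepsilon)\big)$, with universal constants.*

Each argument removed from a discriminator therefore costs on the order of $\log n/\log(1/\gamma)$ in dimension. The dependence on $\varepsilon$ is much weaker than the earlier bounds allowed. For example, at $\varepsilon=1/\log n$ the earlier lower bound for graphs is vacuous, while the true value is $(1+o(1))\log n/\log\log n$.

## 6 Approaching the best possible factor

We now consider large $\varepsilon$. The first question is what $\ell$-ary discriminators can achieve with no limit on their dimension.

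**Proposition 6.1.** *For any two distributions on a finite set,*

$$\frac1k\,\mathrm{TV}(p^{\otimes k},q^{\otimes k})\le\frac1\ell\,\mathrm{TV}(p^{\otimes \ell},q^{\otimes \ell}). \tag{4}$$

*Moreover, $d_{k,\ell}(n,\varepsilon)$ is finite if and only if $\varepsilon\le\ell/k$.*

Inequality (4) is elementary and may be known; we include a short proof. When $\ell$ divides $k$, the bound (2) reaches the threshold with logarithmic dimension. Otherwise the hybrid argument loses a constant factor. The next proposition makes this loss arbitrarily small.

**Proposition 6.2.** *For every $k$ and every $\eta\in(0,1)$ there is a constant $C(k,\eta)$ such that, for all $\ell<k$ and $n\ge2$,*

$$d_{k,\ell}\big(n,(1-\eta)\ell/k\big)\le C(k,\eta)\log n .$$

*Consequently, for fixed $k$, $\ell$ and $\varepsilon<\ell/k$, we have $d_{k,\ell}(n,\varepsilon)=\Theta(\log n)$ as $n\to\infty$.*

The proof has two cases. If the class already separates $p$ and $q$ by a constant, an additive approximation and (4) are enough. If it separates them only slightly, we show that the hybrids (1) nearly form an arithmetic progression.

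The second differences of the hybrids are quadratic forms $\langle p-q,A(p-q)\rangle$ given by pairwise discriminators. Tong et al. (2020) observed that such a form vanishes to first order at $q=p$, for every $A$. We need a stronger statement, since $p$ and $q$ may be far apart in total variation while their IPM is small. We prove that the form is negligible compared with that IPM, provided the class contains majority votes of rows of $A$.

## 7 Conclusion and future work

We determined the dimension needed to replace one $k$-ary discriminator by discriminators of lower arity. It is logarithmic in the size of the domain, linear in the number of arguments removed, and inversely logarithmic in the loss of distinguishing power that we accept. This closes both expressiveness gaps left by Livni and Mansour (2019).

Three finer questions remain when $\ell$ does not divide $k$. We have not identified the leading constant. We do not know the optimal dependence on $k$ for $1/6<\gamma<1$. At the single value $\varepsilon=\ell/k$, we know only that the dimension lies between $\Omega(\log n)$ and $n$.

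## A Proof of Proposition 4.1

For $1\le j\le\ell$ and $w\in V^{k-j}$, define

$$u_w(x_1,\dots,x_\ell)=\binom{\ell}{j}^{-1}\sum_{J\subseteq\{1,\dots,\ell\},\ |J|=j}g(w,x_J).$$

Let $\mathcal U_j$ be the family of these functions. It has at most $n^{k-j}$ members, all symmetric and $[0,1]$-valued. The members of $\mathcal U_\ell$ are Boolean.

We have $u_w[p^\ell]=g[w,p^j]$. Hence, for $0\le i\le k-j$, the symmetry of $g$ gives

$$a_{i+j}-a_i=\mathbb E_{w\sim p^{\otimes i}\otimes q^{\otimes(k-j-i)}}\big(u_w[p^\ell]-u_w[q^\ell]\big),$$

and so

$$|a_{i+j}-a_i|\le\mathrm{IPM}_{\mathcal U_j}(p,q). \tag{5}$$

We apply the triangle inequality along a route from $0$ to $k$.

- If $\ell$ divides $k$, take $k/\ell$ steps of length $\ell$. Then $\mathcal U_\ell$ dominates $g$ with factor $\ell/k$.
- If $\ell<k/2$ and $r=k\bmod\ell$ is nonzero, take $\lfloor k/\ell\rfloor$ steps of length $\ell$ and one of length $r$. Use $\mathcal U_\ell\cup\mathcal U_r$. Here $|\mathcal U_r|\le n^k\le n^{2(k-\ell)}$.
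- If $\ell>k/2$, take the route $0\to\ell\to k-\ell\to k$, whose steps have lengths $\ell$, $2\ell-k$ and $\ell$. Use $\mathcal U_\ell\cup\mathcal U_{2\ell-k}$. Here $|\mathcal U_{2\ell-k}|\le n^{2(k-\ell)}$.

Each route has at most $3k/\ell$ steps, and each family has at most $2n^{2(k-\ell)}$ members. ∎

## B Proof of Proposition 4.2

**The class.** For each $u\in\mathcal U$, independently choose a uniformly random coloring $c_u:V\to\mathbb Z_s$. For $\theta\in[0,1]$ and $a\in\mathbb Z_s$, set

$$h_{u,\theta,a}(x)=\mathbf 1\{u(x)>\theta\}\cdot\mathbf 1\{c_u(x_1)+\dots+c_u(x_\ell)=a\}.$$

These functions are symmetric and Boolean. Let $\mathcal H$ be the class they form. For every choice of colorings,

$$u=\sum_{a\in\mathbb Z_s}\int_0^1h_{u,\theta,a}\,d\theta .$$

Therefore $\mathrm{IPM}_{\mathcal U}\le s\,\mathrm{IPM}_{\mathcal H}$.

**A consequence of shattering.** Let $D=\lceil\log N/\log s\rceil+5$. For $v\in V^{\ell-1}$, the function $h_{u,\theta,a}(v,\cdot)$ is the indicator of a set

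$$\{y:\ u(v,y)>\theta,\ c_u(y)=b\} \tag{6}$$

for some color $b$. Suppose that, for some $v$, these sets shatter a set $S$ of size $D$. For each $A\subset S$ of size $D-2$, choose a set (6) whose intersection with $S$ is $A$, and let $u_A$ be the corresponding function. Then $c_{u_A}$ is constant on $A$.

The map $A\mapsto u_A$ is injective. To see this, suppose that $u_A=u_{A'}$. Since $2(D-2)>D$, the sets $A$ and $A'$ meet, so they use the same color $b$. Sets (6) with the same $u$, $v$ and $b$ are nested. Since $|A|=|A'|$, it follows that $A=A'$.

**The union bound.** Let $E_S$ be the event that there is an injection $A\mapsto u_A$ from the $(D-2)$-subsets of $S$ into $\mathcal U$ such that each $c_{u_A}$ is constant on $A$. This event does not involve $v$.

A random coloring is constant on a given set of size $D-2$ with probability $s^{3-D}$. Colorings of distinct functions are independent, and $N\le s^{D-5}$. Thus

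$$\Pr(E_S)\le\big(Ns^{3-D}\big)^{\binom D2}\le s^{-D(D-1)} .$$

There are at most $n^D\le s^{D(D-5)}$ sets $S$ of size $D$. So with positive probability none of the events $E_S$ occurs, and in that case $\mathrm{gVC}(\mathcal H)\le D-1$. ∎

## C Proof of Proposition 5.1

Write $\alpha=\gamma/30$ and $d=\mathrm{gVC}(\mathcal H)$. Let $\nu$ be uniform on all probes, so that $\nu_P^++\nu_P^-=2\nu$ for every key. For functions on $\mathbb F$, use the inner product $\langle f,f'\rangle=Q^{-1}\sum_yf(y)f'(y)$ and its norm.

**The gap achieved by $g^\star$.** Under both $p_P$ and $q_P$, any $k-1$ sampled shares with distinct first coordinates determine the key $P$. Hence $g^\star[q_P^k]=0$.

Under $p_P$, exactly one of the $k$ samples is a probe with probability $(1-1/k)^{k-1}\ge1/e$. Given this, the shares have distinct first coordinates with probability at least $1-\binom{k-1}{2}/k^2\ge1/2$. Thus $g^\star[p_P^k]\ge1/(2e)$.

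**The sign patterns are nearly orthogonal.** For distinct keys $P$ and $P'$, the polynomial $y\,(P-P')(y^2)$ has odd degree at most $2k-3$. By (3) and the assumption on $n$,

$$\sqrt Q\ge\frac{160^2k}{\sqrt3\,\gamma^2}\ge\frac{14400\,k}{\gamma^2}.$$

Weil's bound now gives

$$|\langle f_P,f_{P'}\rangle|\le\frac{2k}{\sqrt Q}\le\frac{\alpha^2}{8}. \tag{7}$$

Let $\phi:\mathbb F\to[-1,1]$, and suppose that $J$ distinct keys satisfy $|\langle f_P,\phi\rangle|\ge\alpha/2$. Choose signs $\sigma_P$ that make these inner products positive. By Cauchy–Schwarz and (7),

$$\frac{J^2\alpha^2}{4}\le\Big\|\sum_P\sigma_Pf_P\Big\|^2\le J+\frac{J^2\alpha^2}{8}.$$

Therefore

$$J\le8/\alpha^2. \tag{8}$$

**Each choice of $\ell-1$ vertices serves few keys.** For $v\in V^{\ell-1}$, define

$$c(v,P)=\max_{h\in\mathcal H}\big|h[v,\nu_P^+-\nu_P^-]\big|\in[0,1].$$

Fix $v$, and put $\phi_h(y)=h(v,(y,1))-h(v,(y,-1))$. Then

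$$h[v,\nu_P^+-\nu_P^-]=\langle f_P,\phi_h\rangle .$$

The functions $h(v,\cdot)$, restricted to the probes, form a class of VC dimension at most $d$. By the packing bound, this class has an $\alpha/4$-cover in $L^1(\nu)$ of size at most $e(d+1)(8e/\alpha)^d$. Replacing $h(v,\cdot)$ by its representative changes $\langle f_P,\phi_h\rangle$ by at most $\alpha/2$, because $\nu_P^++\nu_P^-=2\nu$.

So if $c(v,P)>\alpha$, some representative $h$ has $|\langle f_P,\phi_h\rangle|\ge\alpha/2$. Using (8) and $d+1\le2^d$, we obtain

$$\big|\{P:c(v,P)>\alpha\}\big|\le L:=\frac{8e}{\alpha^2}\Big(\frac{16e}{\alpha}\Big)^d\qquad\text{for every }v. \tag{9}$$

**Each key is served by many choices of vertices.** For every symmetric $h$, telescoping gives

$$h[p_P^\ell]-h[q_P^\ell]=\frac1k\sum_{i=0}^{\ell-1}h\big[p_P^{\,i},\,q_P^{\,\ell-1-i},\,\nu_P^+-\nu_P^-\big].$$

Consider the distribution

$$r_P=\frac{(k-1)\mu_P+2\nu}{k+1}.$$

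Both $p_P$ and $q_P$ are pointwise at most $(1+1/k)\,r_P$, and $(1+1/k)^{\ell-1}\le e$. It follows that

$$\mathrm{IPM}_{\mathcal H}(p_P,q_P)\le\frac{e\ell}{k}\;\mathbb E_{v\sim r_P^{\otimes(\ell-1)}}\,c(v,P).$$

By assumption, the left-hand side is at least $\gamma\ell/(2ek)$. Hence the expectation is at least $\gamma/(2e^2)\ge2\alpha$. Since $c\le1$,

$$\Pr_{v\sim r_P^{\otimes(\ell-1)}}\big(c(v,P)>\alpha\big)\ge\alpha\qquad\text{for every }P. \tag{10}$$

For $\ell=1$, the tuple $v$ is empty and the same statements hold.

**Comparing the two counts.** Draw $P$ uniformly, and then draw $v\sim r_P^{\otimes(\ell-1)}$. The probe part of $r_P$ does not depend on $P$. Therefore, given $v$, the key is uniform among those that pass through the shares in $v$. These shares prescribe at most $\ell-1$ values of $P$, so at least $Q^{k-\ell}$ keys remain.

By (9), the probability that $c(v,P)>\alpha$ is at most $L/Q^{k-\ell}$. By (10), it is at least $\alpha$. Thus

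$$Q^{k-\ell}\le\frac L\alpha\le\Big(\frac{16e}{\alpha}\Big)^{d+3}\le\Big(\frac{1400}{\gamma}\Big)^{d+3}.$$

Taking logarithms and using (3) completes the proof. ∎

## D Proof of Theorem 5.2

Write $d=d_{k,\ell}(n,\varepsilon)$. When $\gamma\le1$ and $n\ge(160k/\gamma)^4$, Proposition 5.1, inequality (3) and $d\ge1$ give

$$4d\ge d+3\ge\frac{(k-\ell)\log n}{2\log(1400/\gamma)}. \tag{11}$$

**Proof of (i).** Let $s=\lfloor1/(3\gamma)\rfloor\ge2$. Apply Proposition 4.2 to the family from Proposition 4.1, with $N=n^{3(k-\ell)}$. The resulting class dominates $g$ with factor $\ell/(3ks)\ge\varepsilon$. Since $1/\gamma<3(s+1)\le s^4$, we obtain

$$d\le12R+5\qquad\text{for all }n\ge2\text{ and }\gamma\le1/6. \tag{12}$$

The assumption on $n$ implies $R\ge4$, so $d\le14R$. For $\gamma\le1/6$ we also have $1400/\gamma\le\gamma^{-6}$, so (11) gives $d\ge R/48$.

**Proof of (ii).** Apply Proposition 4.2 to the second family in Proposition 4.1, with $N=n^{k-\ell}$ and $s=\lfloor1/\gamma\rfloor$. Together with Proposition 5.1, this shows that eventually

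$$\frac{(k-\ell)\log\big(n/(3k^2)\big)}{\log(1400/\gamma)}-3\;\le\; d\;\le\;\frac{(k-\ell)\log n}{\log\lfloor1/\gamma\rfloor}+5 .$$

Under the stated assumptions $R\to\infty$, and both sides equal $(1+o(1))R$.

**Proof of (iii).** Here $\gamma=2\varepsilon$. For $\varepsilon\le1/12$, the upper bound follows from (12) and $\log(1/\gamma)\ge\frac12\log(1/\varepsilon)$. For $1/12<\varepsilon\le1/2$, it follows from (2).

If $n\ge(160/\varepsilon)^4$, the lower bound follows from (11) and $\log(700/\varepsilon)\le11\log(1/\varepsilon)$. Otherwise $\log n/\log(1/\varepsilon)\le36$, and $d\ge1$ suffices. ∎

## E Proof of Proposition 6.1

**The inequality.** By continuity, we may assume that $p$ and $q$ have full support. For $t\in[0,1]$, let

$$Z_t=\sum_xp(x)^tq(x)^{1-t},\qquad r_t(x)=\frac{p(x)^tq(x)^{1-t}}{Z_t},\qquad\lambda(x)=\ln\frac{p(x)}{q(x)} .$$

Hölder's inequality gives $Z_t\le1$. For positive numbers $a$ and $b$,

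$$|a-b|=\int_0^1a^tb^{1-t}\,|\ln(a/b)|\,dt.$$

Apply this with $a=p^{\otimes j}(x)$ and $b=q^{\otimes j}(x)$, and sum over $x$:

$$\frac2j\,\mathrm{TV}(p^{\otimes j},q^{\otimes j})=\int_0^1Z_t^{\,j}\;\mathbb E_{x\sim r_t^{\otimes j}}\Big|\frac1j\sum_{i=1}^j\lambda(x_i)\Big|\,dt .$$

The mean of $k$ numbers is the average of the means of their $\ell$-element subsets. By the triangle inequality, the expectation for $j=k$ is therefore at most the expectation for $j=\ell$. Also $Z_t^k\le Z_t^\ell$. This proves (4).

**The threshold.** The set $\{x:p^{\otimes\ell}(x)>q^{\otimes\ell}(x)\}$ is symmetric. So the class of all $\ell$-ary discriminators has IPM equal to $\mathrm{TV}(p^{\otimes\ell},q^{\otimes\ell})$. By (4), it dominates every $k$-ary discriminator with factor $\ell/k$, and its graph VC dimension is at most $n$.

For the converse, let $g$ accept the tuples that contain vertex $1$. Let $q$ be the point mass at vertex $2$, and let $p$ put mass $t$ on vertex $1$ and mass $1-t$ on vertex $2$. Then $\mathrm{IPM}_g(p,q)=1-(1-t)^k$, while every $\ell$-ary class has IPM at most $1-(1-t)^\ell$. Letting $t\to0$ shows that $\varepsilon$-domination requires $\varepsilon\le\ell/k$. ∎

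## F Proof of Proposition 6.2

**The class.** Choose an odd integer $t$ with $3k^2/\sqrt t\le\eta/2$, and set

$$\Delta_0=\sqrt{\frac{\eta}{2k^2t}},\qquad \xi=\frac{\eta\Delta_0}{2k},\qquad T=\max\{t,\lceil\xi^{-2}\rceil\}.$$

These numbers depend only on $k$ and $\eta$.

Fix a $k$-ary discriminator $g$. A *section* is a function $g(w,\cdot):V\to\{0,1\}$ with $w\in V^{k-1}$. A list of $T$ sections, with repetitions allowed, defines a map $\Pi:V\to\{0,1\}^T$. Let $\mathcal H$ consist of the class $\mathcal U_\ell$ from Appendix A, together with all functions

$$\Psi\big(\Pi(x_1),\dots,\Pi(x_\ell)\big),$$

where $\Pi$ is such a map and $\Psi$ is Boolean and symmetric in its $\ell$ arguments. Then

$$|\mathcal H|\le n^{k-\ell}+n^{(k-1)T}\,2^{2^{T\ell}},$$

so $\mathrm{gVC}(\mathcal H)\le\log|\mathcal H|\le C(k,\eta)\log n$.

Fix $p$ and $q$, and let $\Delta=\mathrm{IPM}_{\mathcal H}(p,q)$. Since $1/(1+\eta)\ge1-\eta$, it suffices to prove

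$$\mathrm{IPM}_g(p,q)\le(1+\eta)\,\frac k\ell\,\Delta. \tag{13}$$

Let $\Pi p$ denote the law of $\Pi(x)$ for $x\sim p$. The optimal test between $(\Pi p)^{\otimes\ell}$ and $(\Pi q)^{\otimes\ell}$ is symmetric, so

$$\mathrm{TV}(\Pi p,\Pi q)\le\mathrm{TV}\big((\Pi p)^{\otimes\ell},(\Pi q)^{\otimes\ell}\big)\le\Delta. \tag{14}$$

By padding the list, (14) also holds for lists of fewer than $T$ sections.

**The case $\Delta>\Delta_0$.** Let $m=(p+q)/2$. We work in $L^2(m)$ on the support of $m$. The function $f=p/m$ takes values in $[0,2]$ and has mean one, so $\|f\|^2\le2$. For a list of sections with map $\Pi$, let $f_\Pi=\mathbb E_m[f\mid\Pi]$. Then $1\le\|f_\Pi\|^2\le2$.

Start with the empty list. Whenever a section $u$ satisfies $|\langle f-f_\Pi,u\rangle|>\xi$, append it, and call the new map $\Pi'$. Since $u$ is a function of $\Pi'$, we have $\langle f_{\Pi'}-f_\Pi,u\rangle=\langle f-f_\Pi,u\rangle$. Since $\|u\|\le1$,

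$$\|f_{\Pi'}\|^2-\|f_\Pi\|^2=\|f_{\Pi'}-f_\Pi\|^2>\xi^2 .$$

The process therefore stops with at most $\xi^{-2}\le T$ sections.

For the final map $\Pi$, define the distributions $\tilde p=f_\Pi\,m$ and $\tilde q=(2-f_\Pi)\,m$. We have $q-\tilde q=\tilde p-p$. By the stopping rule, every section $u$ satisfies $|u[p-\tilde p]|\le\xi$ and $|u[q-\tilde q]|\le\xi$. Replacing one argument at a time gives

$$|g[p^k]-g[\tilde p^k]|\le k\xi,\qquad|g[q^k]-g[\tilde q^k]|\le k\xi .$$

The distributions $\tilde p$ and $\tilde q$ arise from $\Pi p$ and $\Pi q$ through the same channel $z\mapsto m(\cdot\mid\Pi=z)$. By data processing, (4) and (14),

$$\mathrm{IPM}_g(p,q)\le\mathrm{TV}\big((\Pi p)^{\otimes k},(\Pi q)^{\otimes k}\big)+2k\xi\le\frac k\ell\,\Delta+\eta\Delta_0 .$$

This implies (13).

**The case $\Delta\le\Delta_0$.** We first show that, for every $v\in V^{k-2}$,

$$\big|g[v,\,p-q,\,p-q]\big|\le\frac{\eta}{k^2}\,\Delta. \tag{15}$$

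Let $\phi(x)=g[v,x,p-q]$. The left-hand side of (15) is $|\phi[p-q]|$. Since $g(v,x,\cdot)$ is a section, (14) gives $|\phi(x)|\le\Delta$ for every $x$.

Draw a uniform sign $\sigma$. Then draw $w\sim p$ if $\sigma=1$, and $w\sim q$ otherwise. The random function

$$X(x)=\sigma\,\big(2g(v,w,x)-1\big)$$

takes values in $\{\pm1\}$ and satisfies $\mathbb E X(x)=\phi(x)$. Let $Y$ be the pointwise majority of $t$ independent copies of $X$. Every realization of $Y$ is a $\{\pm1\}$-valued function of $t\le T$ sections. By (14), it satisfies $|Y[p-q]|\le2\Delta$.

Let $M(z)$ be the expected majority of $t$ independent signs of mean $z$. Then $\mathbb EY(x)=M(\phi(x))$, so

$$\big|(M\circ\phi)[p-q]\big|\le2\Delta. \tag{16}$$

We have $M(0)=0$. The derivative of $M$ is $t$ times the probability that $t-1$ of the signs are tied:

$$M'(z)=c_t\,(1-z^2)^{(t-1)/2},\qquad c_t=t\binom{t-1}{(t-1)/2}2^{1-t}\ge\sqrt{t/2}.$$

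By Bernoulli's inequality, $0\le1-M'(z)/c_t\le tz^2/2$ on $[-1,1]$. Integrating gives $|z-M(z)/c_t|\le t|z|^3/6$. Combining this with (16), $|\phi|\le\Delta$ and $\|p-q\|_1\le2$, we obtain

$$|\phi[p-q]|\le\frac{2\Delta}{c_t}+\frac{t\Delta^3}{3}\le\Big(\frac3{\sqrt t}+t\Delta_0^2\Big)\Delta\le\frac{\eta}{k^2}\,\Delta .$$

This proves (15).

Now let $b_i=a_{i+1}-a_i$, for $0\le i<k$, be the increments of the hybrids (1). For $i\le k-2$,

$$b_{i+1}-b_i=g[p^i,q^{k-2-i},p-q,p-q],$$

which is an average of quantities bounded in (15). Any two increments therefore differ by at most $\eta\Delta/k$. The same bound holds for the difference between the mean of all $k$ increments and the mean of the first $\ell$. Since $\mathcal U_\ell\subseteq\mathcal H$, inequality (5) gives

$$\frac{|a_k-a_0|}{k}\le\frac{|a_\ell-a_0|}{\ell}+\frac{\eta\Delta}{k}\le(1+\eta)\frac{\Delta}{\ell}.$$

This is (13), and the upper bound follows. The matching lower bound for fixed $k$, $\ell$ and $\varepsilon$ is Proposition 5.1. ∎
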